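# One Extra Probe per Slot: Monitoring Many Sources under Bandwidth and Politeness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client monitors $m$ information sources, each with its own time-varying update intensity and importance. It probes in $N$ discrete time slots, at most $c$ times per slot. We ask how much extra bandwidth it needs to match the natural linear programming lower bound on expected obsolescence.

When bandwidth is the only constraint, one extra probe per slot always suffices, and this is best possible. The proof is topological and gives no efficient algorithm, but a randomized algorithm achieves $O(\log^2 c)$ extra probes in expected polynomial time. As a corollary of the first result, windows scheduling never needs more than one channel above its density bound.

When each source also imposes a politeness budget of at most $n$ probes, and optionally a minimum spacing, the worst-case extra bandwidth is $\Theta(\sqrt n)$. If budgets may be exceeded by a factor $1+\epsilon$ and spacing is relaxed to a rate limit with polylogarithmic bursts, $O(\epsilon^{-1/2}\log^2(mN))$ extra probes suffice in expected polynomial time. The exponent $1/2$ cannot be improved.

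## 1 Introduction

Suppose that a client keeps local copies of many remote sources and learns of changes only by probing. Two kinds of limit govern its schedule. Each server tolerates only so many probes, and the client can send only so many at once.

Eckstein, Gal and Reiner [13] treated the first limit for a single source. Updates arrive with a time-varying intensity, and an unseen update accrues cost according to a time-varying importance function. Probes obey a *politeness* constraint, consisting of a budget and an optional minimum spacing. On a time grid, dynamic programming finds the best schedule. Their paper closes by asking for a combined schedule when many sources, with different intensities and importance functions, compete for the client's capacity. We study that problem here.

With the bandwidth fixed, the problem is NP-hard to approximate within any constant factor (Theorem 15). A more useful question is how much *more* bandwidth lets the client do as well as the optimum. Two earlier answers come from broadcast scheduling, a special case. One doubles the bandwidth [15]. The other rounds the sources independently and adds $O(\sqrt{c\log N}+\log N)$ probes per slot. Under both, the spare capacity grows polynomially with $c$.

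Our main result is that **one extra probe per slot suffices when bandwidth is the only constraint** (Theorem 4). This holds for any number of sources, any horizon, and arbitrary intensities and importance functions. It follows that the least bandwidth needed to reach a target cost can be computed to within one in polynomial time.

The theorem also answers a stationary question. Suppose source $i$ must be probed at least once in every $d_i$ slots, and let $h=\lceil\sum_i 1/d_i\rceil$. The required bandwidth is then $h$ or $h+1$ (Corollary 6). The best earlier general bound that we know is $h+O(\log h)$, due to Bar-Noy and Ladner [10].

The table below collects our bounds. Every schedule in it costs no more than the linear programming bound for the original constraints, and hence no more than their optimum. Running times are expected times, and $n$ is the largest budget.

| Politeness | Extra bandwidth, existence | Extra bandwidth, polynomial time | Necessary in the worst case |
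|---|---|---|---|
| None | $1$ | $O(\log^2c)$ | $1$ |
| Exact budgets and spacing | $O(\sqrt n)$ | $O(\sqrt{n\log(mN)})$ | $\Omega(\sqrt n)$ |
| Budgets within $1+\epsilon$, relaxed spacing | as at right | $O(\epsilon^{-1/2}\log^2(mN))$ | $\Omega(\epsilon^{-1/2})$ |

All our schedules are built by rounding a fractional schedule one binary digit at a time. Each step amounts to dividing a necklace of beads between two parties. The fair division lemma behind the main result is due to Aharoni et al. [1] and Alishahi and Meunier [4]. Our contributions are the reduction of monitoring to this division problem, two efficient division algorithms, and the lower bounds.

Section 2 gives the model. Section 3 proves the main result, and Section 4 gives its algorithmic counterpart. Section 5 treats politeness and proves the lower bounds. Section 6 discusses earlier work, and Section 7 lists open questions.

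## 2 Monitoring and cost models

### 2.1 Sources and constraints

The planning period is $[0,T]$. Slot $t\in[N]=\{1,\dots,N\}$ occurs at time $\tau_t$, where $0=\tau_0<\tau_1<\dots<\tau_N<\tau_{N+1}=T$. We assume $m,N\ge2$.

A *schedule* gives each source $i$ a set $P_i\subseteq[N]$ of probes. The *load* of slot $t$ is the number of sources probed in it. The bandwidth constraint limits this load to an integer $c_t\ge 0$. We write $c=\max\{2,c_1,\dots,c_N\}$.

Source $i$ may have an integer budget $n_i$, requiring $|P_i|\le n_i$. It may also have a spacing $\delta_i$, requiring its probes to be at least $\delta_i$ time units apart. Both take the form
$$|P_i\cap I|\le b_i(I) \tag{1}$$
for certain intervals $I$ of slots and integers $b_i(I)$. For spacing, $b_i(I)=1$ whenever $I$ spans less than $\delta_i$ time units. An instance without constraints (1) is *unrestricted*.

### 2.2 Cost model

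Source $i$ has update intensity $\lambda_i(\cdot)\ge0$ and importance $a_i(\cdot)\ge0$. As in [13, 14], an update accrues cost at rate $a_i$ until the next probe of its source, or until $T$.

Let $u\le v$ be slots. An update in $(\tau_{u-1},\tau_u]$ is still unseen during $(\tau_v,\tau_{v+1})$ exactly when $P_i$ misses $[u,v]$. The expected obsolescence is therefore
$$\overline C(P)=C_0+\sum_{i}\ \sum_{I\,:\,P_i\cap I=\emptyset}w_i(I),\qquad
w_i([u,v])=\int_{\tau_{u-1}}^{\tau_u}\!\lambda_i\;\cdot\int_{\tau_v}^{\tau_{v+1}}\!a_i . \tag{2}$$
Here $I$ ranges over intervals of slots. The constant $C_0$ is the cost that updates accrue before the next slot, which no schedule can avoid.

Our upper bounds allow *arbitrary* nonnegative rational weights $w_i(I)$. They therefore also cover deadlines and nonlinear, nondecreasing delay penalties. Our lower bounds use only weights of the product form (2).

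For a vector $x=(x_{it})\ge0$, write $x_i(I)=\sum_{t\in I}x_{it}$ and
$$f(x)=C_0+\sum_{i,I}w_i(I)\max\{0,\,1-x_i(I)\}.$$
If $x$ is integral, $f(x)$ is the cost of probing wherever $x_{it}\ge1$. Define
$$\mathrm{LP}=\min\Big\{f(x)\ :\ x\ge0,\quad \sum_i x_{it}\le c_t,\quad x_i(I)\le b_i(I)\Big\}. \tag{3}$$
This is a linear program of polynomial size. Its value is a lower bound on the cost of every feasible schedule.

## 3 One Extra Probe per Slot

Let $q\ge2$ be a power of two, and let $y$ be a nonnegative integer vector representing the fractional schedule $y/q$. We wish to pass to denominator $q/2$.

Only odd entries cause difficulty. Call a pair $(i,t)$ a *bead* if $y_{it}$ is odd, and let $V_t$ be the set of beads in slot $t$. Number the beads $1,2,\dots$, source by source, and in time order within each source.

A *signing* consists of a set $X$ of *shared* beads and a sign $\sigma_v=\pm1$ for each other bead. We require that two consecutive beads of one source have opposite signs unless one of them is shared. Put
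$$S^\pm=X\cup\{v\notin X:\sigma_v=\pm1\},\qquad y^\pm=\lfloor y/2\rfloor+\mathbf 1_{S^\pm}.$$
The *excess* of the signing is the maximum of $|S^\pm\cap V_t|-|V_t|/2$ over all slots and both signs.

**Lemma 1** *For any signing, with excess $e$:*

(a) $\tfrac12 f(2y^+/q)+\tfrac12 f(2y^-/q)\le f(y/q)$;

(b) $\sum_i y^\pm_{it}\le\tfrac12\sum_i y_{it}+e$ *for every slot $t$;*

(c) $y_i^\pm(I)\le\lceil y_i(I)/2\rceil+r$*, where $r$ is the number of shared beads of source $i$ in $I$.*

**Proof.** Fix $i$ and $I$. Put $k=y_i(I)$ and $k^\pm=y_i^\pm(I)$, and let $b$ be the number of beads of $i$ in $I$. The entries $\lfloor y_{it}/2\rfloor$ sum to $(k-b)/2$ over $I$.

Each of $S^+$ and $S^-$ contains one of any two consecutive beads of $i$, and together they contain every bead. Hence $k^\pm\ge\lfloor k/2\rfloor$ and $k^++k^-\ge k$. We claim that
$$\min\{k^+,q/2\}+\min\{k^-,q/2\}\ge\min\{k,q\}.$$
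If $k\ge q$, both terms on the left equal $q/2$. If $k<q$, one is at least $\lceil k/2\rceil$ and the other is at least $\lfloor k/2\rfloor$. Multiplying the claim by $w_i(I)/q$ and summing gives (a).

Part (b) is the definition of excess. For (c), the $b-r$ unshared beads form at most $r+1$ alternating runs. At most $(b+1)/2$ of them therefore have any one sign. □

Scale the weights to be integers, and let $D$ be the denominator of $\mathrm{LP}-C_0$. Let $Q\ge2$ be the least power of two exceeding $DN\sum_{i,I}w_i(I)$. Then $\log Q$ is polynomial in the input length.

**Algorithm 2**

1. Let $x$ solve (3), and set $y\leftarrow\lfloor Qx\rfloor$.
2. For $q=Q,Q/2,\dots,2$: find a signing of the beads of $y$, and replace $y$ by whichever of $y^+,y^-$ gives the smaller value of $f(2y^\pm/q)$.
3. Probe wherever $y_{it}\ge1$.

Step 1 preserves the constraints of (3) and raises the cost by less than $1/D$. By Lemma 1(a), Step 2 never raises it. The final cost is $C_0$ plus an integer, so **the output costs at most LP, whichever signings are used**.

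Let $e_q$ be the excess of the signing used at denominator $q$. By Lemma 1(b), the final load of slot $t$ is at most
$$c_t+\sum_{q=2,4,\dots,Q}\frac2q\,e_q. \tag{4}$$

It remains to find good signings. On taking complements, the next lemma is essentially the fair splitting theorem for paths in [1, 4]. We give a proof in the style of the ham sandwich proof of the necklace theorem [21], because we need its explicit form later.

**Lemma 3** *There is a signing such that, for every slot $t$,*
$$|X\cap V_t|\le1,\qquad\Big|\sum_{v\in V_t\setminus X}\sigma_v\Big|\le1,\qquad |S^\pm\cap V_t|\le\lfloor|V_t|/2\rfloor+1 .$$
*If $h$ slots contain beads, at most $s$ each, such a signing can be found by testing $(s+1)^h$ candidates.*

**Proof.** Give each nonempty slot of even size one dummy bead, numbered after all real beads. Slot $t$ now has an odd number $2k_t+1$ of beads, where $k_t=\lfloor|V_t|/2\rfloor$.

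For a real polynomial $g$ of degree at most $h$, let $\mu_t(g)$ be the median of the numbers $(-1)^vg(v)$ over the beads $v$ of slot $t$. The map $g\mapsto(\mu_t(g))_t$ is continuous and odd, from a space of dimension $h+1$ to $\mathbb R^h$. By the Borsuk–Ulam theorem, some $g\ne0$ has all medians zero.

Each of the $h$ slots then contains a root of $g$. Since $\deg g\le h$, each contains exactly one, and $g$ has no other root. Thus $(-1)^vg(v)$ is positive on $k_t$ beads of slot $t$ and negative on $k_t$.

Let the roots be shared, and give each other bead the sign of $(-1)^vg(v)$. If neither $v$ nor $v+1$ is a root, then $g(v)$ and $g(v+1)$ have the same sign, so $\sigma_v=-\sigma_{v+1}$. Deleting the dummies gives the three bounds.

Up to a global change of sign, the signing is determined by the choice of one root in each slot. □

**Theorem 4** *Every unrestricted instance has a schedule of cost at most $\mathrm{LP}$ whose load in each slot $t$ is at most $c_t+1$.*

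**Proof.** Run Algorithm 2 with the signings of Lemma 3. Let $Y_q=\sum_iy_{it}$ at denominator $q$. Since $Y_q$ and $|V_t|$ have the same parity,
$$Y_{q/2}\le\frac{Y_q-|V_t|}2+\Big\lfloor\frac{|V_t|}2\Big\rfloor+1=\Big\lfloor\frac{Y_q}2\Big\rfloor+1 .$$
So $Y_q\le qc_t+1$ implies $Y_{q/2}\le(q/2)c_t+1$. As $Y_Q\le Qc_t$, induction gives $Y_1\le c_t+1$. □

The proof uses only that the slots partition the pairs $(i,t)$. It applies equally to any other partition with a limit on each class. For example, the sources hosted by one server might share an hourly quota.

**Corollary 5** *Given an unrestricted instance and an attainable target cost, one can compute in polynomial time an integer $c^*$ such that the least uniform bandwidth attaining the target is $c^*$ or $c^*+1$.*

**Proof.** Take the least $c^*\le m$ for which (3) meets the target, and apply Theorem 4. □

**Corollary 6** *Suppose that source $i$ must be probed at least once in every $d_i$ consecutive slots of an infinite horizon, with no politeness constraints. Let $h=\lceil\sum_i1/d_i\rceil$. The least sufficient bandwidth is $h$ or $h+1$, and some periodic schedule uses at most $h+1$.*

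**Proof.** Counting probes shows that $h$ is necessary. For sufficiency, take $N>\prod_id_i$. Let $C_0=0$, and let $w_i(I)$ be $1$ when $|I|=d_i$ and $0$ otherwise. The vector $x_{it}=1/d_i$ has cost zero and load at most $h$. Theorem 4 gives a schedule of cost zero and load at most $h+1$.

After each slot, record for every source the number of slots since its last probe, counting slot $0$ as a probe. This record takes at most $\prod_id_i$ values, so some value repeats. Repeat forever the part of the schedule between two occurrences. □

Both values occur. The windows $(2,3,6)$ have $h=1$, but on one channel the first two sources leave no slot free for the third.

## 4 A Polynomial-Time Algorithm

The search in Lemma 3 is exponential in the number of slots. We now use linear algebra and random sharing to break the problem into pieces small enough for that search.

Given $X$, a *block* is a maximal run of consecutive unshared beads of one source. We maintain values $z_v\in[-1,1]$ that are constant on each block. Initially all are zero, and a bead keeps its current value when it becomes shared. The *balance* of slot $t$ is
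$$\beta_t=\sum_{v\in V_t}(-1)^vz_v .$$
Once every block has value $\pm1$, the signs $\sigma_v=(-1)^vz_v$ form a signing. We have $|S^\pm\cap V_t|\le\sum_{v\in V_t}(1\pm(-1)^vz_v)/2+|X\cap V_t|$, so the excess satisfies
$$e\le\max_t\big(|\beta_t|/2+|X\cap V_t|\big). \tag{5}$$

A block and its beads are *live* if its value is not $\pm1$. A *vertex move* varies the values of the live blocks within $[-1,1]$, keeping all balances zero, and moves to a vertex of the resulting polytope. Afterwards, the blocks that remain live have linearly independent columns in the balance equations.

Each move multiplies the common denominator of $z$ by at most one subdeterminant of an integer matrix with small entries. Polynomially many moves therefore take polynomial time.

Let $s=\max\{2,\max_t|V_t|\}$, $K=\lceil19\log_2s\rceil$ and $p=\lceil\log_2s\rceil$. To *sample* a slot is to draw $K$ of its live beads, uniformly and independently, and share them. A slot with live beads is *due* in either of two cases:

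- it has never been sampled;
- it has at most half as many live beads as it had just before its last sampling.

**Algorithm 7**

1. Divide each source's beads into groups of $s$ consecutive beads, leaving fewer than $s$ over. Share one bead from each group, choosing these beads in distinct slots.
2. Make a vertex move. If some slot is due, sample it and repeat this step.
3. Join each live block to the slots in which it has beads. For each connected component containing a block:
   - (a) round $(1+z)/2$ on its blocks to the nearest multiple of $2^{-p}$;
   - (b) for $j=p,\dots,1$, apply Lemma 3 to the blocks of the component on which $2^j(1+z)/2$ is odd, treating each block as a source. Share the beads that the lemma shares. For the other beads of these blocks, add $2^{1-j}(-1)^v\sigma_v$ to $z_v$.

**Lemma 8** *Algorithm 7 returns a signing of excess $O(\log^2s)$, in expected polynomial time.*

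**Proof.** Any $k$ groups in Step 1 contain $ks$ beads, so they meet at least $k$ slots. Hall's theorem supplies the required choice. From then on every block has fewer than $2s$ beads. Step 2 samples each slot at most $1+\log_2s$ times.

*Excess.* Step 3(a) changes each balance by at most $s2^{-p}\le1$. Iteration $j$ of Step 3(b) keeps $z$ constant on blocks, because $\sigma$ alternates within each new block. It makes $(1+z)/2$ a multiple of $2^{1-j}$ in $[0,1]$ on every block of the component. It changes each balance by at most $2^{1-j}$ and shares at most one bead per slot.

Different components have disjoint slots. So at the end all blocks have value $\pm1$, every $|\beta_t|\le3$, and
$$|X\cap V_t|\le1+K(1+\log_2s)+p .$$
Now (5) bounds the excess.

*Running time.* A component with $h$ slots takes time $(s+1)^h$ times a polynomial. We show that the sum of $(s+1)^h$ over all components has expectation at most $N$.

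Consider the fixed bipartite graph that joins each slot to each run of fewer than $2s$ consecutive beads of one source that meets the slot. A bead lies in fewer than $2s^2$ such runs, so all degrees are at most $2s^3\le s^4$.

By linear independence, a component with $h$ slots has at most $h$ blocks. It is thus a connected set of at most $2h$ nodes in the fixed graph, and so is the node set of a walk of length $4h$ starting at a slot. There are at most $Ns^{16h}$ possibilities.

Fix one possibility, and let $U$ be the union of its runs. Call a sampling *critical* if more than half of the sampled slot's live beads lie in $U$ at that moment. Given the past, a critical sampling misses $U$ with probability at most $2^{-K}$.

Suppose that this possibility occurs as a component. None of its $h$ slots is due when Step 2 ends. Each therefore retains more than half of the live beads it had just before its last sampling, and the retained beads lie in $U$. So at least $h$ samplings were critical. All of them missed $U$, since $U$ contains no shared bead. This event has probability at most $2^{-Kh}\le s^{-19h}$.

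Since $s+1\le s^2$, the expectation in question is at most
$$\sum_{h\ge1}Ns^{16h}\,s^{2h}\,s^{-19h}\le N. \qquad\square$$

**Theorem 9** *For unrestricted instances, a randomized algorithm finds, in expected polynomial time, a schedule of cost at most $\mathrm{LP}$ and loads at most $c_t+O(\log^2c)$.*

**Proof.** Use Algorithm 7 within Algorithm 2. Put $E=C\log_2^2c$ for a large constant $C$. We show by downward induction on $q$ that the loads of $y/q$ are at most $c_t+E$.

If this holds at denominator $q=2^j$, then $s\le q(c+E)$, so $e_q=O((j+\log(c+E))^2)$. Every partial sum in (4) is then $O(\log^2(c+E))$, with an absolute implied constant. This is at most $E$ when $C$ is large enough. □

## 5 Restoring the Politeness Constraints

A shared bead gives its source an additional probe, or a fraction of one. Politeness therefore limits how much we may share. In place of sharing, we use the following known results.

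**Proposition 10** *Let $A$ be a rational matrix with $k$ columns, each of Euclidean norm at most $\sqrt H$.*

(a) *Some $\chi\in\{\pm1\}^k$ satisfies $\|A\chi\|_\infty=O(\sqrt H)$.*

(b) *Given a rational $z\in[-1,1]^k$, one can find, in expected polynomial time, a $\chi\in\{\pm1\}^k$ with $\|A(\chi-z)\|_\infty=O(\sqrt{H\log 2k})$.*

Part (a) is the Komlós conjecture, proved in 2026; see [2, Corollary 4.1] and the account in [3]. Part (b) is the algorithm of Bansal, Dadush and Garg [9], applied one binary digit at a time as in [20].

### 5.1 Exact politeness

**Theorem 11** *Suppose every source has a budget $n_i\le n$. Some schedule of cost at most $\mathrm{LP}$ satisfies all budget and spacing constraints and has loads at most $c_t+O(\sqrt n)$. With $O(\sqrt{n\log(mN)})$ in place of $O(\sqrt n)$, such a schedule can be found in expected polynomial time.*

**Proof.** In Algorithm 2, share no beads. By Lemma 1(c), the inequality $y_i(I)\le qb_i(I)$ passes from $q$ to $q/2$. Thus all constraints (1) are preserved.

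Each source is a single block of at most $qn$ beads, lying in distinct slots. Its column in the balance equations has norm at most $\sqrt{qn}$. Proposition 10(a) and (5) give $e_q=O(\sqrt{qn})$, and the sum in (4) is $O(\sqrt n)$. For the algorithm, use Proposition 10(b). □

### 5.2 Approximate politeness

We next remove the dependence on $n$ by allowing a little sharing, spread evenly along each source. Fix $\epsilon\in(0,1]$, and put
$$R=4\lceil1+\log_2m\rceil\lceil1+\log_2N\rceil,\qquad \ell=\lceil27R/\epsilon\rceil .$$
Call a source *small* if $n_i\le\ell$. At denominator $q$, divide the beads of every other source into *pages* of $q\ell$ consecutive beads, the last page possibly being shorter.

We add one operation. To *park* a block is to hold its fractional value fixed until the last step. Parked blocks do not count as live.

**Algorithm 12**

1. Start with $z=0$ and $X=\emptyset$. Park each small source as one block.
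2. While live beads remain, perform the following round. Let $s_t$ be the number of live beads in slot $t$ at the start of the round.
   - (a) If $s_t\le16$, mark every live bead of slot $t$ and give it weight $0$. Otherwise give each live bead of slot $t$ weight $1/s_t$.
   - (b) Scan each live block, closing a group of consecutive beads whenever its weight reaches $1/16$. Mark one bead of positive weight in each closed group, using each slot at most 16 times.
   - (c) In each page, share the first and last beads marked in this round, and park all live blocks between them.
   - (d) Make a vertex move.
3. Round the values of the parked blocks using Proposition 10(b).

**Lemma 13** *Suppose each small source has at most $q\ell$ beads. Algorithm 12 runs in expected polynomial time and returns a signing of excess $O(R+\sqrt{q\ell\log(mN)})$. It shares no bead of a small source, and at most $2R$ beads of each page.*

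**Proof.** In Step 2(b), let each closed group distribute one unit among its beads in proportion to weight. A bead in slot $t$ receives at most $16/s_t$, so the slot receives at most 16. Integrality of network flows yields the required marking.

A closed group has weight below $1/8$, and the remainder of a block has weight below $1/16$. After Step 2(c), no live block contains a marked bead. A live block therefore contains no entire closed group, and so has weight below $1/4$.

Suppose that $J$ slots have live beads at the start of the round. After Step 2(d), at most $J$ blocks are live. Let $s_t'$ be the new number of live beads in slot $t$. Then $s_t'=0$ whenever $s_t\le16$, and
$$\sum_{t\,:\,s_t>0}s_t'/s_t\le J/4 .$$
Hence at least $J/2$ of these slots lose at least half of their live beads.

A slot can do so at most $1+\log_2m$ times. Starting from $J$ slots with live beads, each round has more than $J/4$ such events for as long as more than $J/2$ of the slots remain. Their number thus halves within $4(1+\log_2m)$ rounds, and there are at most $R$ rounds in all.

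Each round shares at most 16 beads per slot and two per page. All balances are zero before Step 3. A parked block is a small source or lies within a page, so its column has norm at most $\sqrt{q\ell}$. Proposition 10(b) and (5) now give the bound on the excess. □

**Theorem 14** *For any instance with budgets and any $\epsilon\in(0,1]$, one can find, in expected polynomial time, a schedule of cost at most $\mathrm{LP}$ such that:*

(a) *slot $t$ has load at most $c_t+O\big(\log^2(mN)+\epsilon^{-1/2}\log^{3/2}(mN)\big)$;*

(b) *source $i$ is probed at most $(1+\epsilon)n_i$ times;*

(c) *if $\delta_i>0$, then for each integer $k\ge1$, source $i$ is probed at most $(1+\epsilon)k+O(\log^2(mN))$ times in any half-open period of length $k\delta_i$.*

**Proof.** Use Algorithm 12 within Algorithm 2. As in Theorem 11, small sources satisfy (1) exactly at every denominator. In particular, the hypothesis of Lemma 13 always holds. Part (a) follows from that lemma and (4).

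Take any other source $i$ and an interval $I$, and let $M_q=y_i(I)/q$ at denominator $q$. The beads in $I$ meet at most $M_q/\ell+2$ pages. By Lemma 1(c),
$$M_{q/2}\le\Big(1+\frac{4R}{q\ell}\Big)M_q+\frac{9R}q .$$
Since $\sum_q1/q<1$, it follows that
$$|P_i\cap I|\le e^{4R/\ell}\big(x_i(I)+9R\big)\le(1+\epsilon/3)\big(x_i(I)+9R\big).$$

For (b), take $I=[N]$ and use $9R\le\epsilon n_i/3$ and $(1+\epsilon/3)^2\le1+\epsilon$. For (c), the spacing constraints of (3) give $x_i(I)\le k$. □

### 5.3 Lower bounds

The *discrepancy* of a set system is the minimum, over colorings $\chi$ of its elements by $\pm1$, of $\max_S|\sum_{i\in S}\chi_i|$. Charikar, Newman and Nikolov [12] proved that, for systems with $u$ elements and $O(u)$ sets, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt u)$.

**Theorem 15** *There is a constant $\gamma>0$ such that the following hold for every constant $\rho\ge1$. They hold even with uniform bandwidth $c$, no spacing constraints, and piecewise-constant $\lambda_i$ and $a_i$. Here $n$ is the largest budget.*

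(a) *Given an instance and a number $F$, it is NP-hard to distinguish two cases: some feasible schedule costs at most $F$; or every schedule that respects the budgets and has loads at most $c+\gamma\sqrt n$ costs more than $\rho F$.*

(b) *For arbitrarily large $n$, there are instances in which every schedule that respects the budgets and has loads at most $c+\gamma\sqrt n$ costs more than $\rho\cdot\mathrm{LP}$.*

(c) *For unrestricted instances, both statements hold with loads at most $c$.*

**Proof.** *Construction.* Take sets $S_1,\dots,S_M$ of even size on $u$ elements. We may assume even sizes, since an odd set rules out discrepancy zero. Add a twin of each element, and let $S_0=S_{M+1}$ consist of all $2u$ elements.

Let $\tau_t=t$ and $c=u$. Give each $S_j$ a pair of slots, an *early* slot $2j+1$ and a *late* slot $2j+2$.

Each element $i$ becomes a source, whose budget $n_i$ is the number of sets containing it. Let $v_1<\dots<v_{2n_i}$ be the slots of those sets. Put $F=\sum_in_i$, summed over the elements, and choose an integer $B>\rho F$.

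For each $r$, give $\lambda_i$ mass $B^{-r}$ on $(v_r-\frac12,v_r)$, and give $a_i$ mass $B^r$ on $(v_r,v_r+\frac12)$. Both functions vanish elsewhere. Then $C_0=0$, and the nonzero weights are
$$w_i([v_r,v_{r'}])=B^{r'-r}\qquad(r\le r').$$

Finally, give each slot of $S_j$ a further $u-|S_j|/2$ *filler* sources. A filler has budget one and costs $B$ unless it is probed in that slot. It is built in the same way, from masses $1$ and $B$. The construction has polynomial size.

*Cheap solutions.* Serve the fillers, and put $x_{it}=1/2$ on each element's own slots. This shows that $\mathrm{LP}\le F$.

If the original system has discrepancy zero, extend a zero-discrepancy coloring by giving twins opposite colors. Probe the positive elements always early and the negative ones always late. This schedule is feasible and costs $F$.

*Recovering a coloring.* Suppose a schedule respects the budgets, has loads at most $c+\Delta$, and costs less than $B$. It serves every filler and hits every interval $[v_r,v_{r+1}]$.

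The budget then forces element $i$ to be probed exactly once in each of its pairs, and nowhere else. If it is probed early in one of its pairs, it cannot be probed late in the next, since it would miss the interval between them. So an element can switch only from late to early, and only once.

In the pair of $S_j$, the load bounds put the number of early elements within $\Delta$ of $|S_j|/2$. Comparing $S_0$ with $S_{M+1}$ shows that at most $2\Delta$ elements switch.

Color each element by its choice in the pair of $S_0$. Each $S_j$ then has a number of early-colored elements within $3\Delta$ of $|S_j|/2$. The discrepancy is thus at most $6\Delta$.

*The three claims.* Since $n\le M+2$, part (a) follows from [12].

For (b), take a Hadamard matrix of order $u=2^k\ge4$ whose first row and column are all ones. Let $S_j$ be the positive positions of row $j$. Any coloring $\chi$ has inner product at least $\sqrt u$ in absolute value with some row. That inner product equals $2\sum_{S_j}\chi_i-\sum_{S_1}\chi_i$, so the discrepancy is at least $\sqrt u/3$. Here $n=u+2$, and (b) follows.

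For (c), remove the budgets and take $\Delta=0$. The fillers and one probe for each member of $S_j$ exhaust the bandwidth of its pair. So each element is again probed exactly once in each of its pairs and nowhere else, and the same argument applies. □

Part (c) shows that the extra probe in Theorem 4 is needed, and that it is NP-hard to decide between the two values in Corollary 5. Part (b) matches the existence bound of Theorem 11.

Now take $\epsilon=1/(n+1)$ in the instances of part (b). The relaxed budgets of Theorem 14 permit no additional probe, and $mN$ is polynomial in $1/\epsilon$. Hence the exponent of $\epsilon^{-1/2}$ in that theorem cannot be reduced.

## 6 Related Work in the Monitoring and Scheduling Literature

Our cost model and politeness constraints come from [13, 14]. Pandey, Dhamdhere and Olston [22] monitor many sources under a per-slot limit and approximate a utility objective within a constant factor. Azar et al. [6] and Kolobov et al. [19] optimize crawl rates for sources with constant intensities, the latter under per-host politeness limits.

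With constant importance, (2) is the objective of broadcast scheduling for average response time. Gandhi et al. [15] showed that two channels match the linear programming bound for one, and their proof is constructive. Theorem 4 shows that the extension to $c$ channels is $c+1$ rather than $2c$.

Bansal, Coppersmith and Sviridenko [8] and Bansal et al. [7] study broadcast scheduling without extra bandwidth. They cut a fractional schedule into blocks and choose a phase for each block, using discrepancy theory in [7]. Our blocks follow that idea, but we choose the cuts adaptively. The rounding in Theorem 11 is a direct application of known discrepancy bounds.

Corollary 6 concerns the windows scheduling problem of [10]. Kleinberg and Mishra [18] recently proved that problem NP-hard, even on one channel.

Fair splitting of paths was introduced in [1]. Alishahi and Meunier [4] strengthened it, and used repeated halving to split a path among $2^k$ parties. Their sets are independent sets, whereas we use covering sets and must control the obsolescence cost.

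Haviv [16] showed that finding such splittings is PPA-complete in general. This does not settle our case, in which every source visits the slots in the same order.

Alternating between refinement and vertex solutions goes back to Karmarkar and Karp [17]. Alon and Graur [5] use refinement and linear algebra to split necklaces efficiently with a logarithmic factor more cuts. They bound the total number of cuts, while we need a bound in every slot and, in Section 5, in every page. Searching small random components exhaustively is Beck's method [11]. Rounding digit by digit is due to Lovász, Spencer and Vesztergombi [20].

## 7 Conclusion

For slotted monitoring of many sources, we have determined how much extra bandwidth is needed in the worst case to match the fractional optimum. It is exactly one probe per slot without politeness constraints, and $\Theta(\sqrt n)$ with exact budgets of at most $n$ probes. With budgets relaxed by a factor $1+\epsilon$ and spacing relaxed as in Theorem 14, it is $\epsilon^{-1/2}$ up to logarithmic factors in the instance size.

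The main open question is algorithmic. We do not know whether a schedule with one extra probe, or any constant number, can be found in polynomial time; our bound is $O(\log^2c)$. It would also be useful to remove the logarithms from Theorem 14. Finally, our lower bounds use intensities and importance functions that vary over an exponential range, so better guarantees may hold for more regular data.
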